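# The exact parameter condition for convergence of regularized constraint aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson's regularized constraint aggregation method uses parameters $\tau_k\to0$ with $\sum\tau_k=\infty$. It is known to converge to a single optimal point if the feasible set satisfies an error bound with exponent $\alpha\ge1$ and $\sum\tau_k^{2\alpha/(2\alpha-1)}<\infty$. We find the condition on $\{\tau_k\}$ that is necessary and sufficient for convergence on all problems with such an error bound. It coincides with Davidson's condition for $\alpha=1$ and for nonincreasing sequences, and is strictly weaker in general.

For each $\alpha$, necessity is shown by a single problem with 13 variables, 9 linear inequalities and a linear objective. This problem is semialgebraic when $\alpha$ is rational. Whenever the condition fails, the trajectory from a fixed starting point has a whole circle of optimal limit points. The construction makes the method follow a prescribed smooth, inward-pointing vector field along the optimal set. We also show that Slater's condition does not allow the summability exponent 2 to be raised, whereas polyhedral problems need no extra condition.

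**Key words:** constraint aggregation, proximal point method, error bounds, convergence of iterates, counterexample.

## 1 Introduction

Consider the problem

$$\min_{x\in X} f(x) \tag{1}$$

subject to

$$Ax\le b. \tag{2}$$

Here $X\subset\mathbf R^n$ is convex and compact, $f:\mathbf R^n\to\mathbf R$ is convex, $A\ne0$ has $m$ rows, and the constraints are consistent.

When $m$ is large, one may follow Ermoliev, Kryazhimskii and Ruszczyński [2] and replace (2) by a single inequality whose weights are the current violations $r(x)=[Ax-b]_+$. Davidson [1] combined this idea with a proximal step. His *regularized constraint aggregation method* (RCAM) is

$$x^{k+1}=\arg\min\big\{\tau_kf(x)+|x-x^k|^2/2\ :\ x\in X,\ \langle r(x^k),Ax-b\rangle\le0\big\}. \tag{3}$$

Call $\{\tau_k\}$ *admissible* if $\tau_k\ge0$, $\tau_k\to0$ and $\sum\tau_k=\infty$. For such sequences the distance from $x^k$ to the optimal set tends to zero. Convergence to one point is proved in [1, Theorem 1] under two more hypotheses: an error bound with exponent $\alpha$ for the feasible set (*$\alpha$-regularity*), and

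$$\sum_k\tau_k^{2\alpha/(2\alpha-1)}<\infty. \tag{4}$$

Condition (4) excludes slowly decreasing parameters. Yet in the experiments of [1], the final objective gap shrank as the rule $\tau_k=1/\log(k+1)$ was kept for longer. The exponent in (4) also arises from maximizing a rough error term, so it could be an artefact of the proof.

We determine exactly how far (4) can be relaxed. Define

$$\sigma_0=1,\qquad \sigma_{k+1}+\sigma_{k+1}^{2\alpha-1}=\sigma_k+\tau_k,\qquad \sigma_{k+1}>0. \tag{5}$$

For an admissible sequence, RCAM converges on every problem with an $\alpha$-regular feasible set, from every starting point, if and only if

$$\sum_k\sigma_k^{2\alpha}<\infty. \tag{6}$$

For $\tau_k=(k+1)^{-\beta}$ with $0<\beta\le1$, our results and [1] give the following picture.

| Class of problems | Convergence is guaranteed for | Convergence can fail for |
|---|---|---|
| $\alpha$-regular feasible set | $\beta>1-1/(2\alpha)$ | $\beta\le1-1/(2\alpha)$ |
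| Slater's condition holds | $\beta>1/2$ | $\beta<1/2$ |
| $X$ and $f$ polyhedral | all $\beta$ | none |

Conditions like (4) are familiar for other methods. Square summability is the usual hypothesis for subgradient iterates [3]. Related hypotheses appear for penalty schemes in Cabot [4] and in Attouch and Czarnecki [5]. For a penalty with growth of order $2\alpha$, the condition of [5] follows from the integral version of (4). These results give sufficient conditions. We know of no published necessary condition for RCAM.

Nonconvergent trajectories on convex problems were constructed for several other algorithms by Bolte and Pauwels [6] and by Bolte, Combettes and Pauwels [7], by interpolating infinitely many level sets. Ríos-Zertuche [8] gave nonconvex examples for the subgradient method. Such behavior is often excluded by semialgebraicity; see Lai and Song [9] for subgradient steps of order $1/k$. Our examples are described by a few explicit inequalities, and one example serves all parameter sequences that violate (6).

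Slow second-order drift along a solution set has been studied for stochastic gradient descent [10] and for the alternating direction method [11]. Here the drift comes from the aggregation weights, which record the current position and are then frozen for one step.

Section 2 collects the estimates needed from [1] and compares (4) with (6). Section 3 contains the convergence results. In Section 4 we build problems on which RCAM follows a given vector field, and in Section 5 we use them to prove that (6) is necessary. Section 6 treats Slater's condition.

## 2 The method and its parameters

### 2.1 Definitions and known estimates

As in [1], $\mathcal X$ is the feasible set of (1)–(2), $\mathcal X^*$ is the optimal set, $f_*$ is the optimal value and $\rho$ is the Euclidean distance. Let $L$ be a Lipschitz constant of $f$ on $X$.

**Definition** ([1]). The set $\mathcal X$ is *$\alpha$-regular*, $\alpha\ge1$, if $|r(x)|\ge l_1\rho^\alpha(x,\mathcal X)$ on $X$ for some $l_1>0$. The problem is *1-regular* if $f(x)-f_*\ge l_2\,\rho(x,\mathcal X^*)$ on $\mathcal X$ for some $l_2>0$.

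Let $\mathcal X^k\supset\mathcal X$ be the constraint set of (3), and let $y^k$ be the projection of $x^k$ onto it. For admissible parameters, [1, Sections 2.2 and 5.1] gives

$$\rho(x^k,\mathcal X^*)\to0, \tag{7}$$

$$|x^{k+1}-x^*|^2\le|x^k-x^*|^2+2\tau_k\big(f_*-f(x^{k+1})\big)-|x^{k+1}-x^k|^2\quad(x^*\in\mathcal X^*), \tag{8}$$

$$|r(y^k)|\le|A|\,|y^k-x^k|,\qquad |x^{k+1}-y^k|\le L\tau_k. \tag{9}$$

The proofs need only the variational inequality for (3) over $\mathcal X^k$, so no constraint qualification is required. By (7) and (8), $|x^{k+1}-x^k|\to0$.

### 2.2 The averaged sequence

Throughout, $\gamma=2\alpha-1$.

**Lemma 1.** *Let $\{\tau_k\}$ be admissible.*

*(a) Condition (4) implies (6), and (6) implies $\sum\tau_k\sigma_{k+1}<\infty$.*

*(b) If $\alpha=1$ or $\{\tau_k\}$ is nonincreasing, then (4) and (6) are equivalent. For each $\alpha>1$, some admissible sequence satisfies (6) but not (4).*

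*(c) Let $\alpha>1$, $M>0$ and $L'>0$. If $t_k\ge0$ and $t_{k+1}+Mt_{k+1}^\gamma\le t_k+L'\tau_k$ for all $k$, then $t_k\le C\sigma_k$ for some $C$. If $t_k>0$ and $t_{k+1}+Mt_{k+1}^\gamma\ge t_k+\tau_k$ for all large $k$, then $t_k\ge\sigma_k/C$ for some $C$ and all large $k$.*

**Proof.** (a) Multiply (5) by $\sigma_{k+1}$ and apply Young's inequality to obtain

$$\sigma_{k+1}^2-\sigma_k^2+\sigma_{k+1}^{2\alpha}\le2\tau_k^{2\alpha/\gamma}.$$

Hence (4) implies (6). Squaring (5) gives

$$\sigma_{k+1}^2-\sigma_k^2+2\sigma_{k+1}^{2\alpha}+\sigma_{k+1}^{2\gamma}=2\sigma_k\tau_k+\tau_k^2.$$

The sequence $\{\sigma_k\}$ is bounded and $\gamma\ge\alpha$. Therefore (6) is equivalent to

$$\sum_k(\sigma_k\tau_k+\tau_k^2)<\infty. \tag{10}$$

Since $\sigma_{k+1}\le\sigma_k+\tau_k$, the second assertion follows.

(b) For $\alpha=1$, (10) implies (4). For a nonincreasing sequence put $s_k=\tau_k^{1/\gamma}/C$, with $C\ge1$ and $s_0\le1$. If $\sigma_k\ge s_k$, then $\sigma_k+\tau_k\ge s_k+s_k^\gamma$, so $\sigma_{k+1}\ge s_k\ge s_{k+1}$. Thus $\sigma_k\ge s_k$ for all $k$, and (6) implies (4).

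For $\alpha>1$, let $\tau_{k_j}=j^{-\gamma/(2\alpha)}$ and let all other terms vanish. Along a run of zeros $\sigma_k$ decreases to zero, so we can choose each $k_j$ late enough that $\sigma_{k_j}\le\tau_{k_j}$. This sequence is admissible, satisfies (10) and violates (4).

(c) The function $s+Ms^\gamma$ is increasing. The first bound follows by induction if $C\ge\max(t_0,L')$ and $MC^{\gamma-1}\ge1$. The second follows by induction if $C\ge1$, $M\le C^{\gamma-1}$ and the bound holds at the initial index. ∎

## 3 Sufficient conditions

### 3.1 Regular feasible sets

**Theorem 1.** *Let $\mathcal X$ be $\alpha$-regular and let $\{\tau_k\}$ be admissible. If (6) holds, then $x^k$ converges to a point of $\mathcal X^*$. If $\alpha>1$, then $\rho(x^k,\mathcal X)=O(\sigma_k)$ whether or not (6) holds.*

**Proof.** For $\alpha=1$ this is [1, Theorem 1], by Lemma 1(b). Let $\alpha>1$, and write $\rho_k=\rho(x^k,\mathcal X)$ and $s=\rho(y^k,\mathcal X)$.

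Since $y^k$ is a projection onto a convex set containing $\mathcal X$, we have $s^2+|y^k-x^k|^2\le\rho_k^2$. Regularity and (9) give

$$s^2+(l_1/|A|)^2s^{2\alpha}\le\rho_k^2.$$

As $s\le\operatorname{diam}X$, it follows that $s+Ms^\gamma\le\rho_k$ for some $M>0$ independent of $k$. By (9), $\rho_{k+1}\le s+L\tau_k$. The function $s+Ms^\gamma$ is increasing and Lipschitz on $[0,\operatorname{diam}X]$, so

$$\rho_{k+1}+M\rho_{k+1}^\gamma\le\rho_k+L'\tau_k$$

for a constant $L'$. Lemma 1(c) yields $\rho_k\le C\sigma_k$.

Now $f_*-f(x^{k+1})\le L\rho_{k+1}$, and (8) gives

$$|x^{k+1}-x^*|^2\le|x^k-x^*|^2+2LC\tau_k\sigma_{k+1}.$$

Under (6) the last terms are summable, so $|x^k-x^*|$ converges for every $x^*\in\mathcal X^*$. By (7), we may take for $x^*$ a limit point of the trajectory. ∎

### 3.2 Polyhedral problems

The next result covers the transportation problem tested in [1]. Its last step is the classical argument for Fejér sequences relative to a set with interior; compare [12].

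**Theorem 2.** *Let $X$ be a polytope and let $f$ be a maximum of finitely many affine functions. Then RCAM converges to a point of $\mathcal X^*$ for every admissible sequence.*

**Proof.** Let $P$ be the orthogonal projector onto the subspace parallel to the affine hull of $\mathcal X^*$. Choose $x^\circ$ and $\delta>0$ such that $\mathcal X^*$ contains the relative ball with center $x^\circ$ and radius $2\delta$.

Associate three index sets with step $k$: the inequalities of $X$ active at $x^{k+1}$, the pieces of $f$ active at $x^{k+1}$, and the rows of (2) violated at $x^k$. For all large $k$, some $\bar x^k\in\mathcal X^*$ with $|\bar x^k-x^{k+1}|\le\delta$ makes all of them active. Otherwise, take a subsequence of exceptional steps with constant index sets along which $x^{k+1}$ converges. Then $x^k$ has the same limit, which lies in $\mathcal X^*$ and has the required property.

By the optimality conditions for (3), $x^k-x^{k+1}$ is a nonnegative combination of the gradients of these inequalities, pieces and rows. Hence

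$$\langle x^k-x^{k+1},x^*-\bar x^k\rangle\le0\quad\text{for all }x^*\in\mathcal X^*.$$

Let $\Delta_k=P(x^k-x^{k+1})$. If $\Delta_k\ne0$, take $x^*=x^\circ+2\delta\Delta_k/|\Delta_k|$ to get $\langle\Delta_k,x^{k+1}-x^\circ\rangle\ge\delta|\Delta_k|$. Consequently,

$$|P(x^{k+1}-x^\circ)|^2\le|P(x^k-x^\circ)|^2-2\delta|\Delta_k|.$$

Thus $\sum|\Delta_k|<\infty$ and $Px^k$ converges. By (7), $(I-P)(x^k-x^\circ)\to0$. ∎

## 4 Motion along the optimal set

This section constructs a problem whose optimal set is a ball, along which RCAM moves according to a given vector field.

### 4.1 Definition of the problem

Let $B$ be the closed unit ball of $\mathbf R^d$, $d\ge1$, and let $V$ be a $C^2$ vector field on $\mathbf R^d$. The index $j$ runs over $0,\dots,d$.

**Lemma 2.** *For $0<\eta\le1$ there are $\kappa>0$ and $C^2$ functions $\phi_j,\psi_j:B\to[1/3,2]$ such that $s^{1+\eta}\phi_j(p)$ and $s^{1+\eta}\psi_j(p)$ are convex on $[0,\infty)\times B$, and*

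$$-\sum_j\psi_j(p)\nabla\phi_j(p)=\kappa V(p). \tag{11}$$

*These functions are semialgebraic if $V$ is polynomial and $\eta$ is rational.*

**Proof.** Let $e_1,\dots,e_d$ be the standard basis, $e_0=-(e_1+\dots+e_d)$ and $V_0=0$. For small $\delta>0$ put

$$\ell_j=1+\delta\langle e_j,p\rangle,\qquad \phi_j=\ell_j^{-\eta},\qquad \psi_j=\ell_j^{1+\eta}\big((2-|p|^2)^{-\eta}+\delta V_j(p)\big).$$

Then (11) holds with $\kappa=\eta\delta^2$. As $\delta\to0$, we have $\phi_j\to1$ and $\psi_j^{-1/\eta}\to2-|p|^2$ in $C^2(B)$. For small $\delta$ the stated bounds therefore hold, and both $\phi_j^{-1/\eta}$ and $\psi_j^{-1/\eta}$ are positive and concave. Finally, $s^{1+\eta}\chi^{-\eta}$ is convex in $(s,\chi)$ and nonincreasing in $\chi>0$. ∎

Apply the lemma with $\eta=1$. Set $\theta=1/60$ and let $\varepsilon>0$ be small. The variables are $x=(p,t,a,c,z,w,u,v)$, where $p\in\mathbf R^d$, $u,v\in\mathbf R^{d+1}$, and the others are scalars.

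Let $Q$ be the set where $p\in B$, $t\in[0,\varepsilon]$ and every other coordinate lies in $[0,1]$. The set $X$ consists of the points of $Q$ with

$$t^\alpha\le a+c+z,\qquad a^3\le w,\qquad a^2\psi_j(p)\le u_j,\qquad z^2\phi_j(p)\le v_j. \tag{12}$$

It is convex and compact. The objective is $f(x)=-t$, and the system (2) is

$$a\le0,\qquad c+z\le0,\qquad w-\theta z\le0,\qquad v_j+u_j\le0,\qquad v_j-u_j\le0. \tag{13}$$

On $X$, the quantities $a,c,z,u_j,v_j,w,t^\alpha$ are all at most $2|r(x)|$. Hence $\mathcal X=\mathcal X^*=B\times\{0\}$, and $\mathcal X$ is $\alpha$-regular.

### 4.2 Two kinds of iterations

Call a point of $X$ with $t>0$

- *of type I* if $a=w=0$ and $u=0$;
- *of type II* if $c=z=0$, $v=0$, $a=t^\alpha$, $w=a^3$ and $u_j=a^2\psi_j(p)$.

The method will alternate between these types. At a point of type II, the violations $u_j$ record the numbers $\psi_j(p)$. They become weights in the next aggregate inequality, which restricts $z$. The next step moves $p$ so as to ease this restriction, and by (11) the direction of the move is $V(p)$.

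Write $x'$ for the result of one step from $x$ with parameter $\tau\ge0$. In this section, the constants in $O(\cdot)$ and $\asymp$ do not depend on $\varepsilon$, $\tau$ or $x$. We shall show that each step satisfies, for some $M\in[\alpha/2,2\alpha]$,

$$t'+Mt'^\gamma\le t+\tau,\quad\text{with equality unless }t'=\varepsilon. \tag{14}$$

We take $\varepsilon$ so small that $(1+2\alpha\varepsilon^{2\alpha-2})^\alpha\le3$, which is automatic for $\alpha=1$. Then (14) with any $M\in[0,2\alpha]$ implies

$$t'^\alpha\ge t^\alpha/3. \tag{15}$$

**Lemma 3.** *For small $\varepsilon$, if $x$ is of type I, then $x'$ is of type II, (14) holds, and $|p'-p|=O(t'^{4\alpha})$.*

**Proof.** The terms containing $u'_j$ cancel in the aggregate inequality, which reads

$$(c+z)(c'+z')+2\sum_jv_jv'_j\le0.$$

Since $c+z\ge t^\alpha>0$, it forces $c'=z'=0$. It also forces $v'_j=0$ when $v_j>0$. When $v_j=0$, the proximal term gives $v'_j=0$.

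The objective of (3) increases with $a'$, $w'$ and $u'_j$, so these take the least values allowed by (12). Hence $(t',p')$ minimizes

$$-\tau t'+\tfrac12\Big[(t'-t)^2+|p'-p|^2+t'^{2\alpha}+t'^{6\alpha}+t'^{4\alpha}\sum_j\psi_j^2(p')\Big]$$

over $[0,\varepsilon]\times B$. The derivative in $t'$ is negative at $t'=0$. Thus $t'>0$, and (14) holds with

$$M=\alpha\Big(1+3t'^{4\alpha}+2t'^{2\alpha}\sum_j\psi_j^2(p')\Big)\in[\alpha,2\alpha].$$

Comparison with the point $(t',p)$ gives $|p'-p|^2\le O(t'^{4\alpha})\,|p'-p|$. ∎

**Lemma 4.** *For small $\varepsilon$, if $x$ is of type II and $|p|\le3/4$, then $x'$ is of type I, (14) holds, and*

$$p'=p+h\big(V(p)+O(t'^{2\alpha})\big),\qquad h\asymp t^\alpha t'^\alpha.$$

**Proof.** The aggregate inequality is

$$aa'+a^3(w'-\theta z')+\sum_ju_j(u'_j+v'_j)\le0. \tag{16}$$

We construct a candidate solution and then verify that it is optimal.

Regard $p'\in B$ as a parameter, and put $U=\sum_j\psi_j(p)\phi_j(p')\in[2/9,\,4(d+1)]$. Define

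$$a'=w'=0,\qquad u'=0,\qquad z'=\theta a/U\le a/12,\qquad v'_j=z'^2\phi_j(p').$$

Then (16) holds with equality.

The function $\xi+\alpha\xi^{\alpha-1}(\xi^\alpha-z')$ increases for $\xi\ge z'^{1/\alpha}$ and starts below $t$. Let $t'$ be the smaller of $\varepsilon$ and the point where this function equals $t+\tau$. Put $s=t'^\alpha$ and $c'=s-z'>0$.

Relation (14) holds with $M=\alpha c'/s\le\alpha$, so (15) gives $s\ge a/3$. Therefore $z'\le s/4$, $c'\ge3s/4$ and $M\ge3\alpha/4$.

Define multipliers $\mu,\lambda,\nu_j$ by

$$\mu=c',\qquad \lambda\theta a^3=c'-z'-2z'\sum_jv'_j\phi_j(p'),\qquad \nu_j=v'_j+\lambda u_j.$$

We have $c'-z'\ge s/2$ and $z'\sum_j v'_j\phi_j(p')=O(s^3)$. For small $\varepsilon$ it follows that $s/4\le\lambda\theta a^3\le s$. In particular $\lambda a^3\ge15s\ge5a$, so

$$\lambda>1,\qquad \lambda a>a+\mu. \tag{17}$$

Moreover, $\lambda a^2z'^2=(\lambda\theta a^3)\,\theta a/U^2\asymp as$ and $z'^2v'_j=O(a^4)$.

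All these quantities depend continuously on $p'$. The right-hand side of

$$p'=p-z'^2\sum_j\nu_j\nabla\phi_j(p') \tag{18}$$

lies within $O(as)=O(\varepsilon^{2\alpha})$ of $p$, and hence in $B$. By Brouwer's theorem, (18) has a solution. This fixes the candidate, which is feasible for (3).

Form the Lagrangian of (3), with multiplier $\mu$ for the first inequality in (12), $\nu_j$ for the last group in (12), and $\lambda$ for (16). All these constraints are active at the candidate, and the Lagrangian is convex on $Q$. Its partial derivatives at the candidate are as follows.

- In $p$, $c$ and $v_j$ they vanish, by (18) and the definitions of $\mu$ and $\nu_j$.
- In $z$ the derivative is $z'-\mu+2z'\sum_j\nu_j\phi_j(p')-\lambda\theta a^3$. It vanishes by the definition of $\lambda$, because $2z'\lambda a^2U=2\lambda\theta a^3$.
- In $t$ it is $t'-t-\tau+\alpha t'^{\alpha-1}\mu$. This is nonpositive, and zero unless $t'=\varepsilon$.
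- In $a$, $w$ and $u_j$ they are $\lambda a-a-\mu$, $(\lambda-1)a^3$ and $(\lambda-1)u_j$. They are positive by (17), and these coordinates are at their lower bounds.

The candidate thus minimizes the Lagrangian over $Q$, so it solves (3).

Finally, put $h=\kappa\lambda a^2z'^2\asymp as$. Substitute $\nu_j=v'_j+\lambda a^2\psi_j(p)$ into (18) and use (11):

$$p'-p=h\big(V(p)+O(|p'-p|)\big)+O(a^4).$$

Since $a\le3s$, we have $|p'-p|=O(s^2)$ and $a^4=O(hs^2)$. ∎

### 4.3 The resulting dynamics

**Theorem 3.** *Let $\alpha\ge1$, and let $V$ be a $C^2$ field with $\langle V(p),p\rangle<0$ for $1/2\le|p|\le1$. For all sufficiently small $\varepsilon$, the following holds for the problem of Section 4.1. Take any parameters $\tau_k\ge0$ and any starting point of type I with $|p^0|\le1/2$. Then the iterates alternate between types I and II, every step satisfies (14), and*

$$p^{2i+2}=p^{2i}+h_i\big(V(p^{2i})+O(t_{2i+2}^{2\alpha})\big),\qquad h_i\asymp t_{2i+1}^\alpha t_{2i+2}^\alpha. \tag{19}$$

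**Proof.** Suppose that $x^{2i}$ is of type I and $|p^{2i}|\le2/3$. Then Lemmas 3 and 4 apply in turn. By (15), the displacement in Lemma 3 is $O(h_it_{2i+2}^{2\alpha})$, which gives (19). It follows that

$$|p^{2i+2}|^2=|p^{2i}|^2+2h_i\big(\langle V(p^{2i}),p^{2i}\rangle+O(\varepsilon^{2\alpha})\big),\qquad h_i=O(\varepsilon^{2\alpha}).$$

For small $\varepsilon$, the norm decreases when $|p^{2i}|\ge1/2$, and it stays below $2/3$ otherwise. This closes the induction. ∎

## 5 Necessity of the condition

From now on $d=2$ and

$$V(p)=(-p_2,p_1)+(1/9-|p|^2)\,p.$$

Let $\Omega$ be the annulus $1/18\le|p|^2\le1/6$.

**Lemma 5.** *There is $\delta_0>0$ with the following property. Let $\pi_0\in\Omega$ and $\pi_{i+1}=\pi_i+h_i(V(\pi_i)+\zeta_i)$, where $0<h_i\le\delta_0$ and $|\zeta_i|\le\delta_0$. Then all $\pi_i$ lie in $\Omega$. If $\sum h_i=\infty$, the sequence does not converge. If moreover $h_i\to0$ and $\zeta_i\to0$, its set of limit points is the circle $|p|=1/3$.*

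**Proof.** Put $\xi_i=|\pi_i|^2-1/9$. For $\pi_i\in\Omega$,

$$|\xi_{i+1}|\le(1-h_i/9)|\xi_i|+Ch_i(|\zeta_i|+h_i)$$

with an absolute constant $C$. For small $\delta_0$ this preserves the inequality $|\xi_i|\le1/18$. Under the final hypotheses it also gives $\xi_i\to0$.

The polar angle increases by $h_i(1+O(\delta_0))$ at step $i$. If $\sum h_i=\infty$, the sequence therefore winds around the origin infinitely often. If also $h_i\to0$, every direction is a limit direction. ∎

**Theorem 4.** *For every $\alpha\ge1$ there are a problem (1)–(2) and a starting point with the following properties.*

*(a) We have $n=13$ and $m=9$. The objective is linear, $\mathcal X$ is $\alpha$-regular, and $\mathcal X^*$ is a disc. The set $X$ is semialgebraic if $\alpha$ is rational.*

*(b) For every admissible sequence, RCAM converges if and only if (6) holds. Otherwise its limit points form a circle.*

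*(c) For every admissible sequence, assertion (b) remains true for all starting points in some nonempty open subset of $X$, which may depend on $\tau_0$.*

**Proof.** Take the problem of Section 4.1, with $\varepsilon$ so small that Theorem 3 applies and (19) satisfies the size conditions of Lemma 5. This gives (a). Start from $p=(1/3,0)$, $t=\varepsilon$, $c=\varepsilon^\alpha$, with all other coordinates zero. This point is of type I. It also minimizes $f$ over $X$, like the starting point in the tests of [1].

(b) If (6) holds, Theorem 1 gives convergence. Suppose that (6) fails. By (7), $t_k\to0$, so (14) is eventually an equality and

$$t_{k+1}+2\alpha t_{k+1}^\gamma\ge t_k+\tau_k.$$

For $\alpha>1$, Lemma 1(c) gives $t_k\ge\sigma_k/C$ for large $k$. For $\alpha=1$, we have $t_{k+1}\ge\tau_k/3$ for large $k$, and $\sum\tau_k^2=\infty$ by Lemma 1(b). In both cases $\sum t_k^{2\alpha}=\infty$.

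By (15) and (19), $h_i$ is at least a constant multiple of $t_{2i}^{2\alpha}+t_{2i+1}^{2\alpha}$. Hence $\sum h_i=\infty$, and Lemma 5 applies to $\pi_i=p^{2i}$. Since $p^{k+1}-p^k\to0$ and all other coordinates tend to zero, the limit set is $\{|p|=1/3\}\times\{0\}$.

(c) The proof of (b) works for any trajectory that reaches a point of type I with $p\in\Omega$. Fix a point $\bar x$ of type II with $|\bar p|=1/3$, and let $\tau=\tau_0$. By Lemma 4, for small $\varepsilon$ the image of $\bar x$ has its $p$-component in the interior of $\Omega$. We show that all $x\in X$ near $\bar x$ are mapped to points of type I with $p'\in\Omega$.

Inequality (16) holds strictly at a point of $X$: take $z'>0$ small, $v'_j=z'^2\phi_j(p')$, and the other coordinates zero. Also, some point satisfies all the inequalities defining $X$ strictly. Hence, for $x$ near $\bar x$, subproblem (3) satisfies Slater's condition, has multipliers, and its solution depends continuously on $x$. In particular, $t'>0$, $p'\in\Omega$, and $c',z',v'_j$ lie in $(0,1)$.

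The stationarity equations in $c$ and $v_j$ express $\mu$ and $\nu_j$ as affine functions of $\lambda$. The equation in $z$ then becomes a linear equation for $\lambda$. Its leading coefficient tends to $\theta\bar a^3>0$ as $x\to\bar x$. So these multipliers are close to those of Lemma 4, and the three derivatives in $a$, $w$ and $u_j$ listed there remain positive.

The constraints $a^3\le w$ and $a^2\psi_j\le u_j$ can only add nonnegative terms to the derivative in $a$. Therefore $a'=0$. The coordinates $w'$ and $u'_j$ then take their least allowed values, which are zero.

Thus $x'$ is of type I. Since $X$ is convex with nonempty interior, every neighborhood of $\bar x$ contains an open subset of $X$. ∎

**Remark.** For $\alpha>1$, the same proof gives $\rho(x^k,\mathcal X)\ge t_k\ge\sigma_k/C$ for large $k$, for every admissible sequence. So the distance estimate in Theorem 1 is also of exact order.

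## 6 Problems with a Slater point

The system (13) has no strictly feasible point in $X$, and the multiplier $\lambda$ in Lemma 4 becomes large as $t\to0$. One may ask whether the failure of convergence depends on this degeneracy. The next theorem shows that it does not.

**Theorem 5.** *For every $q>2$ there are a problem with $n=11$, $m=8$, linear $f$ and semialgebraic $X$, and a starting point, with the following properties.*

*(a) Some interior point of $X$ satisfies (2) strictly. Both $\mathcal X$ and the problem are 1-regular.*

*(b) RCAM fails to converge for every admissible sequence with $\tau_0=1$, $\tau_k/2\le\tau_{k+1}\le\tau_k$ and $\sum\tau_k^q=\infty$.*

**Proof.** Apply Lemma 2 with a rational $\eta\in(0,1]$ such that $2+2\eta\le q$. The variables are $(p,a,z,y,u,v)$, where $p\in B$ and all other coordinates lie in $[0,1]$. Define $X$ by

$$a^{1+\eta}\psi_j(p)\le u_j,\qquad z^{1+\eta}\phi_j(p)\le v_j.$$

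Let $f=\varepsilon(Ky-a-z)$, and let the system (2) be

$$a\le y,\qquad z\le y,\qquad v_j+u_j\le y,\qquad v_j-u_j\le y.$$

We first choose $K\ge25$ large, and then $\varepsilon$ small. The constants below depend on neither.

(a) A Slater point is given by $p=0$, $y=1/2$, $u_j=v_j=1/8$ and small positive $a,z$. Any $x\in X$ becomes feasible after moving a fraction $O(|r(x)|)$ of the way to this point, so $\mathcal X$ is 1-regular.

On $\mathcal X$ we have $a,z,u_j,v_j\le y$, and hence $f\ge\varepsilon(K-2)y$. Therefore $\mathcal X^*=B\times\{0\}$ and the problem is 1-regular.

(b) At iteration $k$ write $\omega=\varepsilon\tau_k$. The two types of points are now as follows.

- Type I: $a=0$, $u=0$, $z\in[\omega/2,2\omega]$, $v_j\ge2y$ for all $j$, and $2\sum_jv_j\le z$.
- Type II: $z=y=0$, $v=0$, $a\in[\omega/2,2\omega]$, and $u_j=a^{1+\eta}\psi_j(p)$.

A new value of $a$ or $z$ in $[\omega/2,\omega]$ lies in the required interval at the next iteration, because $\tau_k/2\le\tau_{k+1}\le\tau_k$.

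*Step from type I.* The aggregate inequality is

$$(z-y)(z'-y')+2\sum_j(v_j-y)(v'_j-y')\le0.$$

Add six times its left-hand side to the objective of (3). For nonnegative arguments, the derivatives of the sum in $z'$, $v'_j$ and $y'$ are at least $2z-\omega$, $5v_j$ and $(K-25)\omega$, respectively. All three are nonnegative.

The minimizer of the sum over $X$ therefore has $z'=y'=0$ and $v'=0$. It satisfies the aggregate inequality with equality, so it solves (3). As in Lemma 3, $u'_j=a'^{1+\eta}\psi_j(p')$ and

$$a'+(1+\eta)a'^{1+2\eta}\sum_j\psi_j^2(p')=\omega,\qquad |p'-p|=O(\omega^{2+2\eta}).$$

Hence $a'\in[\omega/2,\omega]$, and $x'$ is of type II.

*Step from type II, with $|p|\le3/4$.* Put $R=a+\sum_ju_j$, which lies in $[a,2a]$ for small $\varepsilon$. The objective increases with $y'$, so the aggregate inequality is active:

$$y'=\Big(aa'+\sum_ju_j(u'_j+v'_j)\Big)\Big/R.$$

Substitute this into the objective. The derivatives in $a'$, $u'_j$ and $v'_j$ are then at least $(K/2-3)\omega$, $(K/4-1)u_j$ and $Ku_j/4$, respectively. Thus $a'=0$, $u'=0$ and $v'_j=z'^{1+\eta}\phi_j(p')$.

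The derivative of the reduced objective in $z'$ is negative at $0$ and positive for $z'\ge\omega$. So $0<z'<\omega$ and $y'=O(\omega^{1+2\eta})$. Put $\lambda=(K\omega+y')/R\asymp K$ and $\nu_j=v'_j+\lambda u_j$. The optimality conditions are

$$z'+(1+\eta)z'^\eta\sum_j\nu_j\phi_j(p')=\omega,\qquad p'=p-z'^{1+\eta}\sum_j\nu_j\nabla\phi_j(p').$$

Here the constraint $p'\in B$ is inactive, since the displacement is $O(K\omega^{2+2\eta})$.

The first equation gives $z'=\omega-O(K\omega^{1+2\eta})\ge\omega/2$. Hence $v'_j\asymp\omega^{1+\eta}$, and $x'$ is of type I for small $\varepsilon$. The second equation and (11) give

$$p'=p+h\big(V(p)+O(1/K+K\omega^{2+2\eta})\big),\qquad h=\kappa\lambda(az')^{1+\eta}\asymp K\omega^{2+2\eta}.$$

*The trajectory.* Start from the type I point with $p=(1/3,0)$, $z=\varepsilon$, $v_j=\varepsilon^{1+\eta}\phi_j(p)$ and all other coordinates zero. The displacement in a step from type I is $O(h/K)$, where $h$ belongs to the following step.

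Consequently $\pi_i=p^{2i}$ satisfies the recursion of Lemma 5, with

$$h_i\asymp K(\varepsilon\tau_{2i})^{2+2\eta},\qquad |\zeta_i|=O(1/K+K\varepsilon^{2+2\eta}).$$

Both are below $\delta_0$ for large $K$ and small $\varepsilon$. By induction the points $\pi_i$ stay in $\Omega$, so the two step analyses keep applying. Since $2+2\eta\le q$ and $\{\tau_k\}$ is nonincreasing, $\sum h_i=\infty$. Lemma 5 shows that the trajectory does not converge. ∎

For $\tau_k=(k+1)^{-\beta}$ with $\beta<1/2$, the theorem applies with $q=1/\beta$.

## 7 Conclusions

Condition (6) is the exact requirement on admissible parameters for RCAM to converge on all problems with an $\alpha$-regular feasible set. For nonincreasing parameters, Davidson's condition (4) therefore cannot be weakened at all, even for linear objectives in fixed dimension. In particular, the rule $\tau_k=(k+1)^{-1/2}$ can fail on a semialgebraic problem with a Lipschitz error bound. On polyhedral problems, including the test problem of [1], a rule such as $1/\log(k+2)$ may be used indefinitely.

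Under Slater's condition we have determined the critical exponent but not the exact condition, and the borderline rule $\tau_k=(k+1)^{-1/2}$ is not settled here. Our examples use a curved set $X$, which Theorem 2 shows to be unavoidable for linear objectives. We have not tried to minimize their dimension.
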